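# The Experimental Cost of Visual Causal Feature Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Chalupka, Perona and Eberhardt learn the visual cause of a binary behavior with one experiment per observational class. We determine how far this count can be lowered. We consider a hidden confounder with $K$ states and images that fall into $A$ response types and $B$ confounding types, so that there can be $AB$ observational classes. The learner is not told the types or their number. It receives exact probabilities and must succeed for almost all parameter values under every assignment of types. For $A,B,K\ge2$, we prove that the worst-case number of experiments is exactly

$$n=r(A+B-1-r),\qquad r=\min\{K-1,\,A,\,B-1\},$$

if experiments are chosen adaptively, and exactly $n+A$ if they are not. For a binary confounder, $n=A+B-2$. In the same setting, we identify the coarsest partition of the images that observational data can certify to refine the causal partition. We also determine, to within an additive $A$, the fewest experiments that any such learner can use on each individual assignment of types.

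## 1 INTRODUCTION

Recording how an agent reacts to the images it happens to meet is cheap. Showing it chosen images under controlled conditions is expensive. Chalupka et al. (2015) proposed to use the first kind of data to economize on the second. They group together images that predict a behavior equally well and run one experiment in each group. Their Causal Coarsening Theorem (CCT) is the justification for extending the result to the rest of the group.

This procedure uses only the equalities among observational probabilities. But when images share mechanisms, the probabilities also satisfy other polynomial identities, and these can show that two different groups have the same causal effect. We ask how many experiments remain once all such information is used.

We work with exact probabilities and generic parameters, and learners must be correct however the mechanisms are shared (Section 2.1). We make three contributions:

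- We prove the Optimal Coarsening Theorem. It extracts from observational data a partition that lies between the observational and the causal partition. No valid rule can certify more.
- We give a lower bound on the number of experiments for every pattern of shared mechanisms. For each pattern, some correct learner meets the bound up to the number of causal classes. For a binary visual cause, the gap is at most two.
- We find the exact worst-case number of experiments, with and without adaptivity. With a binary confounder and 100 types of each kind, one experiment per class can mean 10,000 experiments. The optimal worst-case number is 198.

The results concern information. Our algorithms are finite, but we do not claim that they are computationally efficient.

### 1.1 PREVIOUS WORK

The CCT has been extended to high-dimensional effects (Chalupka et al., 2016), restated with a fixed confounding partition (Chalupka et al., 2017), adapted to utilities (Kinney and Watson, 2020), and carried over to continuous variables (Huang et al., 2025). In each case the partition supplied by observation is a version of the observational partition, and each of its classes is left to be tested. We know of no earlier result that improves on this count or proves a matching lower bound.

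Our tools come from rigidity theory and matrix completion. Singer and Cucuringu (2010) introduced stresses to matrix completion, and Király et al. (2015) studied algebraic dependence among the entries of a low-rank matrix. The projective invariance of stresses is classical (Crapo and Whiteley, 1982). We also use the idea of a kernel shared by all stresses (Gortler et al., 2010).

Closest in method is the work of Gortler et al. (2019), who recover a globally rigid graph from the polynomial identities among its unlabeled edge lengths. They point out that the direct analogue for matrix completion fails. Yao et al. (2021) and Tsakiris (2022) recover generic low-rank matrices from permuted entries. These papers give conditions for unique recovery without labels. We allow arbitrary patterns, including those where recovery is impossible, and count the labels that must be obtained by experiment.

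### 1.2 SAVING EXPERIMENTS: AN EXAMPLE

Consider a variant of the grating model of Chalupka et al. (2015). A behavior depends on a hidden binary variable and on whether the image has a horizontal bar ($a=1,2$). The image also has one, two or three vertical bars ($b=1,2,3$), which carry noisy evidence about the hidden variable. Let $x_b$ be the probability that the hidden variable is on, given the image. The probability of the behavior then has the form $o_{ab}=s_a+u_ax_b$.

There are six observational classes, so one experiment per class means six experiments. The learner sees six numbers without their indices. These numbers satisfy

$$(o_{12}-o_{11})(o_{23}-o_{21})=(o_{13}-o_{11})(o_{22}-o_{21}).$$

The identity survives if we add a constant to all three numbers with the same $a$. For generic parameters, the only subsets with this property are the unions of these two triples. The identity therefore reveals the causal partition, and two experiments give its values.

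Now suppose that only the pairs $(1,2)$, $(1,3)$ and $(2,1)$ ever occur. No identity holds, even among the observational and causal probabilities together. We will show that three experiments are then unavoidable, although there are fewer classes than before.

## 2 A THEORY OF OPTIMAL COARSENING

### 2.1 GENERATIVE MODELS WITH SHARED MECHANISMS

Let $\mathcal I$ be a finite image space, $T\in\{0,1\}$ the behavior, and $H$ a hidden confounder with $K$ states. Write

$$p_i=P(I=i),\qquad q(i)=P(H=\cdot\mid I=i),\qquad \alpha(i)=P(T=1\mid I=i,H=\cdot).$$

The marginal distribution of $H$ is $\gamma=\sum_ip_iq(i)$. The observational and causal probabilities are

$$O(i)=P(T=1\mid I=i)=\langle\alpha(i),q(i)\rangle,\qquad C(i)=P(T=1\mid man(I=i))=\langle\alpha(i),\gamma\rangle.$$

The level sets of $O$ and $C$ form the observational partition $\Pi_o$ and the causal partition $\Pi_c$.

**Definition 1 (Structure).** A *structure* $\sigma$ consists of an integer $K\ge2$ and surjections $a:\mathcal I\to[A]$ and $b:\mathcal I\to[B]$, with $B\ge2$. We call $a(i)$ the *response type* and $b(i)$ the *confounding type* of $i$. A model with this structure has $\alpha(i)=\alpha_{a(i)}$ and $q(i)=q_{b(i)}$. Its parameters

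$$\theta=(p,\alpha_1,\dots,\alpha_A,q_1,\dots,q_B)$$

range over the set $\Theta_\sigma$ on which all these probabilities lie strictly between 0 and 1.

Every strictly positive model in which $H$ and $I$ are dependent has a structure: group together equal vectors $\alpha(i)$, and group together equal vectors $q(i)$.

"Almost all" refers to Lebesgue measure on $\Theta_\sigma$. We call $\theta$ *generic* if its free coordinates are algebraically independent over $\mathbb Q$. Almost all $\theta$ are generic. We thus fix which mechanisms are shared, whereas Chalupka et al. (2015) fix the observational partition. We do not rely on their theorem.

Let $E\subseteq[A]\times[B]$ be the set of pairs $(a(i),b(i))$ that occur, and put

$$o_{ab}=\langle\alpha_a,q_b\rangle,\qquad c_a=\langle\alpha_a,\gamma\rangle,\qquad w_b=\sum_{i:\,b(i)=b}p_i.$$

The $o_{ab}$ are distinct polynomials in $\theta$, and so are the $c_a$. For generic $\theta$, the observational classes therefore correspond to the elements of $E$, and the causal classes to the response types. In particular, the conclusion of the CCT holds, and the procedure of Chalupka et al. uses $|E|\le AB$ experiments.

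**Definition 2 (Learner).** A *learner* is given $p$ and $O$. An *experiment* on an image $i$ returns $C(i)$. The learner may be randomized. It is *$\delta$-correct* if, for every structure on $\mathcal I$ and almost all $\theta$, it outputs the function $C$ with probability at least $1-\delta$. It is *correct* if $\delta=0$. It is *non-adaptive* if it chooses all its experiments before seeing any result.

Throughout, $\mathbb F=\mathbb Q(p)$ and

$$r=\min\{K-1,A,B-1\},\qquad n=r(A+B-1-r).\tag{1}$$

When $K\le\min\{A+1,B\}$, this gives $n=(K-1)(A+B-K)$.

### 2.2 THE OPTIMAL COARSENING THEOREM

Suppose that the causal probabilities of a set $R$ of response types are known. The known numbers form a list $y$ indexed by the *positions*

$$J=E\cup\{(a,*):a\in R\},$$

where $y_{ab}=o_{ab}$ and $y_{a*}=c_a$. We call the positions $(a,*)$ *starred*.

**Definition 3 (Shiftable Set, Cell).** A set $L\subseteq J$ is *shiftable* if every rational polynomial that vanishes at $(p,y)$ also vanishes at $(p,y+t\mathbf 1_L)$ for all $t$. Two positions lie in the same *cell* if no shiftable set contains exactly one of them. For $R=\emptyset$, the cells induce the *certified partition* $\Pi_*$ of the images.

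Cells are determined by the known numbers, without reference to their indices. In particular, $\Pi_*$ is a function of $P(T,I)$. For generic $\theta$, the cells depend only on $\sigma$ and $R$.

**Theorem 4 (Optimal Coarsening).**

1. *For every structure and every generic $\theta$, $\Pi_o$ refines $\Pi_*$ and $\Pi_*$ refines $\Pi_c$. Moreover, $\Pi_*$ has at most $n+A$ classes.*
2. *Suppose that a rule maps $P(T,I)$ to a partition of $\mathcal I$, and that this partition refines $\Pi_c$ for every structure and almost all $\theta$. Then it refines $\Pi_*$ for every structure and almost all $\theta$.*

We prove the theorem in Appendix 6. The main work is in the second part. A shiftable set is only a symmetry of the identities, and it need not come from any evident change of parameters. The Splitting Lemma of Appendix 5 shows that it always comes from another causal explanation: one can give the set its own response types without changing any identity.

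### 2.3 A LOWER BOUND FOR EVERY STRUCTURE

Now take $R=[A]$, as if all the causal probabilities were known but not the images they belong to. Let $m(\sigma)$ be the number of cells with no starred position.

**Theorem 5 (Cost of a Structure).** *Fix a structure $\sigma$.*

1. *For almost all $\theta\in\Theta_\sigma$, a $\delta$-correct learner experiments in each cell with no starred position with probability at least $1-2\delta$. Its expected number of experiments is therefore at least $(1-2\delta)\,m(\sigma)$.*
2. *Some correct learner, chosen with knowledge of $\sigma$, makes at most $m(\sigma)+A$ experiments for every generic $\theta\in\Theta_\sigma$.*

The learner in the second part must still be correct on all other structures. The proof is in Appendix 6.

## 3 CAUSAL EFFECT PREDICTION: AN OPTIMAL ALGORITHM

### 3.1 THE EXPERIMENT COUNT THEOREM

Algorithm 1 experiments on a class only if its observational probability is algebraically independent of the numbers collected so far. Otherwise it reads the response type from the derivatives of an identity. It does not need to know $A$, $B$ or $K$.

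> **Algorithm 1: Causal Prediction from Identities**
>
> **Input:** $p$ and $O$. **Output:** a value $\hat C(e)$ for each observational class $e$.
>
> Start with $Q=\emptyset$ and an empty list $X$. For each class $e$ in turn:
>
> 1. If $o_e$ is transcendental over $\mathbb F(X)$, experiment on an image in $e$ and call the result $\hat C(e)$. Add $e$ to $Q$ and append $o_e$ to $X$. If the result is new, append it to $X$ too.
> 2. Otherwise, choose a nonzero polynomial $f$ over $\mathbb F$ with $f(X,o_e)=0$ and with least degree in its last variable. Let $\hat C(e)$ be the earlier result $c$ for which, at $(X,o_e)$,
>
> $$\frac{\partial f}{\partial o_e}+\frac{\partial f}{\partial c}+\sum_{e'\in Q:\ \hat C(e')=c}\frac{\partial f}{\partial o_{e'}}=0.\tag{2}$$

For instance, suppose that $B=2$ and that both pairs $(1,1)$ and $(1,2)$ occur. An experiment on $(1,1)$ returns $c_1$, and $w_1o_{11}+w_2o_{12}-c_1=0$. This is back-door adjustment (Pearl, 2009). Test (2) reads $w_2-1+w_1=0$, which assigns $c_1$ to the class $(1,2)$.

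**Theorem 6 (Experiment Count).** *Let $n$ be as in (1).*

1. *Algorithm 1 is correct and makes at most $n$ experiments on every generic model. Some correct non-adaptive learner makes at most $n+A$ on every generic model.*
2. *Let $A,B,K\ge2$ and $|\mathcal I|\ge n+A$. There is a structure with these values of $A,B,K$ on which, for almost all $\theta$, a $\delta$-correct learner makes at least $(1-2\delta)n$ experiments in expectation. There is another on which a $\delta$-correct non-adaptive learner makes at least $(1-2\delta)(n+A)$.*

The lower bounds use correctness only on structures with the same $K$, the same confounding types, and at most $A+1$ response types. They persist if all this information is given to the learner.

We can also say exactly when the original procedure cannot be improved.

**Corollary 7.** *Fix a structure. One experiment per observational class is necessary for every correct learner, for almost all $\theta$, if and only if the numbers $(o_e)_{e\in E}$ and $(c_a)_{a\in[A]}$ are generically algebraically independent over $\mathbb F$.*

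Both results are proved in Appendix 7.

### 3.2 FINITE PRECISION

The savings do not require infinitely many digits.

**Proposition 8.** *On generic models, $\Pi_*$ and Algorithm 1 can be computed with finitely many tests of the form $g=0$, where $g$ is a rational polynomial in the known numbers. Suppose that these numbers have error at most $\varepsilon$ and that each test is replaced by $|g|\le\sqrt\varepsilon$. For every generic $\theta$ and all $\varepsilon$ below a threshold depending on $\theta$, the partition $\Pi_*$, the chosen experiments and the learned causal partition are unchanged.*

The proof is in Appendix 8.

## 4 DISCUSSION

With a confounder of fixed size, the worst-case cost of learning a visual cause grows with the sum of the numbers of response and confounding types. One experiment per observational class can cost their product. Theorem 4 describes everything that observation can certify about which images share a causal effect, and Theorem 6 shows that adaptivity saves exactly $A$ experiments in the worst case.

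Three limitations remain. Mechanisms must be shared exactly. The precision threshold in Proposition 8 is not uniform, so we obtain no sample complexity bound. Finally, the upper bound in Theorem 5 uses a different learner for each structure, and we do not claim that one learner attains it for all of them.

## 5 APPENDIX: THE SPLITTING LEMMA

Fix $\sigma$ and $R$. *Row $a$* is the set of positions with first index $a$. We allow a type in $R$ to have no images. Its parameters then enter $y$ but do not affect the generative model.

Put

$$s_a=\alpha_{aK},\qquad u_a=(\alpha_{ah}-\alpha_{aK})_{h<K},\qquad x_b=(q_{bh})_{h<K},\qquad x_*=\sum_bw_bx_b.$$

Then

$$y_{aj}=s_a+\langle u_a,x_j\rangle\qquad\text{for }(a,j)\in J,\tag{3}$$

where $j$ is a confounding type or $*$. We extend this formula to complex parameters, without conjugation. Let $z=(p,s,u,x)$ range over the complex affine space $\mathcal Z$ defined by $\sum_ip_i=1$. Let $\Phi(z)=(p,y)$, and let $V$ be the Zariski closure of the image of $\Phi$.

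The variety $V$ is irreducible and defined over $\mathbb Q$. For generic $\theta$, a rational polynomial vanishes at $(p,y)$ exactly when it vanishes on $V$. Hence $L$ is shiftable exactly when $V$ is invariant under all translations $y\mapsto y+t\mathbf 1_L$. Each row is shiftable, since we can change $s_a$. If $L\subseteq L'$ are both shiftable, so is $L'\setminus L$.

A *stress* at $z$ is a vector $\omega\in\mathbb C^J$ that annihilates the derivatives of $y$ with respect to $s,u,x$. Set $\omega=0$ outside $J$. The stress equations are

$$\sum_j\omega_{aj}=0,\qquad\sum_j\omega_{aj}x_j=0\qquad\text{for every }a,\tag{4}$$

$$\sum_a(\omega_{ab}+w_b\,\omega_{a*})\,u_a=0\qquad\text{for every }b.\tag{5}$$

Write $\Omega(z)$ for the space of stresses. Then

$$\operatorname{rank}d\Phi(z)=|\mathcal I|-1+|J|-\dim\Omega(z).\tag{6}$$

Let $U\subseteq\mathcal Z$ be the dense Zariski-open set where $d\Phi$ has rank $\dim V$, the point $\Phi(z)$ is smooth on $V$, and every $u_a$ is nonzero. For $z\in U$, a vector $(0,v)$ is tangent to $V$ at $\Phi(z)$ if and only if every stress annihilates $v$.

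We use one consequence twice. If a constant or linear vector field $\xi$ is tangent to $V$ along $\Phi(U)$, then its flow preserves $V$. Indeed, $\xi$ maps the ideal of $V$ into itself. Every polynomial in that ideal therefore has zero Taylor series along each flow line starting in $V$. In particular,

$$L\text{ is shiftable}\iff\sum_{e\in L}\omega_e=0\quad\text{for all }z\in U\text{ and }\omega\in\Omega(z).\tag{7}$$

**Lemma 9 (Splitting).** *Let $L$ be shiftable.*

1. *The intersection of $L$ with any row is shiftable.*
2. *Suppose that $L$ is a nonempty proper subset of row $a_0$ and has no starred position. Move the images of $L$ to a new response type $a_1\notin R$. With positions identified in the obvious way, the new variety $V'$ equals $V$.*

*Proof.* **Part 1.** Fix $z\in U$, $\omega\in\Omega(z)$ and a row $a_0$. Multiply $u_{a_0}$ by a number $\lambda$ close to 1, and divide row $a_0$ of $\omega$ by $\lambda$. The new point lies in $U$, and (4) and (5) still hold. By (7),

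$$\sum_{e\in L\setminus\text{row }a_0}\omega_e+\lambda^{-1}\sum_{e\in L\cap\text{row }a_0}\omega_e=0.$$

This holds for all $\lambda$ near 1, so both sums vanish. Apply (7) again.

**Part 2, Step 1: stresses satisfy (4) on $L$ alone.** Fix $z\in U$ and $\omega\in\Omega(z)$. For small $\eta\in\mathbb C^{K-1}$, put $\mu_j=1+\langle\eta,x_j\rangle$. Note that $\mu_*=\sum_bw_b\mu_b$. Keep $s$ and $u$, and define

$$\tilde x_b=\frac{x_b}{\mu_b},\qquad\tilde p_i=\frac{p_i\,\mu_{b(i)}}{\mu_*},\qquad\tilde\omega_{aj}=\mu_j\,\omega_{aj}.$$

Then $\sum_i\tilde p_i=1$, $\tilde w_b=w_b\mu_b/\mu_*$ and $\tilde x_*=x_*/\mu_*$. The equations (4) hold for $\tilde\omega$ because

$$\sum_j\tilde\omega_{aj}=\sum_j\omega_{aj}+\Big\langle\eta,\sum_j\omega_{aj}x_j\Big\rangle=0,\qquad\sum_j\tilde\omega_{aj}\tilde x_j=\sum_j\omega_{aj}x_j=0.$$

Equation (5) is multiplied by $\mu_b$. Thus $\tilde\omega$ is a stress at a point of $U$. Applying (7) for all small $\eta$ gives

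$$\sum_{(a_0,b)\in L}\omega_{a_0b}=0,\qquad\sum_{(a_0,b)\in L}\omega_{a_0b}\,x_b=0.\tag{8}$$

From now on, index $\omega$ by the split rows, so that its entries on $L$ form row $a_1$. By (8), it satisfies (4) for the split rows too.

**Step 2: $L$ can be rescaled.** Equations (3) and (8) give $\sum_{e\in L}\omega_ey_e=0$. The linear vector field that equals $y_e$ on $L$ and zero elsewhere is therefore tangent to $V$. Hence the linear map $G$ that doubles the coordinates in $L$ is an automorphism of $V$.

**Step 3: a shared kernel vector separates the two rows.** Call a vector $\beta$ of scalars, indexed by the split rows, *balanced at $z$* if

$$\sum_a(\omega_{ab}+w_b\,\omega_{a*})\,\beta_a=0\qquad\text{for all }b\text{ and all }\omega\in\Omega(z).$$

By Chevalley's theorem, $\Phi(U)$ contains a dense open subset of $V$. So for $z$ in a dense open subset of $U$, there is $\hat z\in U$ with $\Phi(\hat z)=G\Phi(z)$. The points $z$ and $\hat z$ have the same $p$.

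The map $G$ carries the tangent space at $\Phi(z)$ to the tangent space at $\Phi(\hat z)$. Halving the entries on $L$ therefore turns every stress at $z$ into a stress at $\hat z$. Choose $h$ with $\hat u_{a_0h}\ne0$. Equation (5) at $\hat z$ says that the vector

$$\beta_{a_1}=\tfrac12\hat u_{a_0h},\qquad\beta_a=\hat u_{ah}\quad(a\ne a_1)$$

is balanced at $z$. After rescaling, $\beta_{a_1}-\beta_{a_0}=1$.

On a dense open set, $\Omega(z)$ has a basis that depends rationally on $z$. The balance equations, together with $\beta_{a_1}-\beta_{a_0}=1$, thus form a linear system whose coefficients are rational in $z$. The system is solvable on a dense open set, so it has a solution $\beta(z)$ that is rational in $z$.

**Step 4: the dimension does not increase.** Let $\mathcal Z'$, $\Phi'$ and $\Omega'$ refer to the split structure. Let $\iota:\mathcal Z\to\mathcal Z'$ copy the parameters of $a_0$ to $a_1$. Since $\Phi'\circ\iota=\Phi$, we have $V\subseteq V'$.

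Take $z\in U$ where $\beta(z)$ is defined and balanced, and take $\tau\in\mathbb C$ and $\eta\in\mathbb C^{K-1}$. Form $z'$ from $\iota(z)$ by adding $\tau$ to $s_{a_1}$ and adding $\beta_a(z)\eta$ to every $u_a$. Every $\omega\in\Omega(z)$ is a stress at $z'$. It satisfies (4) by Step 1, and it satisfies (5) because $\beta(z)$ is balanced.

At $z'$ we have $s_{a_1}-s_{a_0}=\tau$ and $u_{a_1}-u_{a_0}=\eta$. The map $(z,\tau,\eta)\mapsto z'$ therefore has an invertible differential at $(z,0,0)$, and its image contains a Euclidean open subset of $\mathcal Z'$. On that subset, (6) gives $\operatorname{rank}d\Phi'\le\dim V$. The relevant minors are polynomials, so the same bound holds everywhere. Thus $\dim V'\le\dim V$, and irreducibility gives $V'=V$. ∎

**Lemma 10 (Cells).** *Every cell is shiftable and lies in one row. A finite sequence of splittings, none of which changes $V$, produces a structure whose rows are the cells.*

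*Proof.* Suppose that a shiftable set divides some row into two nonempty parts. Both parts are shiftable by Lemma 9(1), and at least one has no starred position. Split that part off using Lemma 9(2). This increases the number of rows and preserves $V$, so it preserves the shiftable sets.

The process stops after at most $|J|$ steps. At that point every row is shiftable, and no shiftable set divides a row. The rows are then exactly the cells. ∎

The next lemma passes from complex varieties to probability distributions.

**Lemma 11 (Transfer).** *Let $\sigma'$ be obtained from $\sigma$ by splittings that preserve $V$, and let $\mathcal N\subseteq\Theta_{\sigma'}$ be a null set. For almost every $\theta\in\Theta_\sigma$, there is $\theta'\in\Theta_{\sigma'}\setminus\mathcal N$ with $\Phi'(\theta')=\Phi(\theta)$.*

*Proof.* The copying map $\iota$ sends $\Theta_\sigma$ into $\Theta_{\sigma'}$. Both $d\Phi$ and $d\Phi'$ have maximal rank $\dim V$, and $d\Phi$ attains it outside a null set.

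Let $\theta_0$ be a point where it does. Since $\Phi=\Phi'\circ\iota$, the differential $d\Phi'$ has rank $\dim V$ at $\iota(\theta_0)$, and hence nearby. By the constant rank theorem, in suitable real coordinates near $\iota(\theta_0)$, the map $\Phi'$ is a coordinate projection from an open cube onto an open cube $Y$ of dimension $\dim V$.

By Fubini's theorem, the points of $Y$ whose whole fiber lies in $\mathcal N$ form a null set. Near $\theta_0$, the map $\Phi$ is a submersion into $Y$, so the preimage of that set is null. Countably many such neighborhoods cover almost all of $\Theta_\sigma$. ∎

## 6 APPENDIX: PROOFS OF THE OPTIMAL COARSENING AND COST THEOREMS

We first bound the number of independent quantities in a model.

**Lemma 12.** *For generic $\theta$, the field generated over $\mathbb F$ by all the $o_{ab}$ and $c_a$ has transcendence degree at most $n+A$.*

*Proof.* Consider the $A\times B$ matrix

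$$D_{ab}=o_{ab}-c_a=\langle u_a,x_b-x_*\rangle.$$

It has rank at most $K-1$ and satisfies $Dw=0$. Its last column is therefore an $\mathbb F$-linear combination of the others. The other columns form an $A\times(B-1)$ matrix of rank at most $r$. The variety of such matrices has dimension $r(A+B-1-r)=n$. The $c_a$ add at most $A$. ∎

**Proof of Theorem 4.** Take $R=\emptyset$. Cells are sets of observational classes, and each lies in one row by Lemma 10. This gives both refinements.

The indicator vectors of the cells are linearly independent, and they give tangent vectors to $V$ with zero $p$-component. At a generic point, the space of such tangent vectors has dimension equal to the transcendence degree of $\mathbb F(o_e:e\in E)$ over $\mathbb F$. By Lemma 12, there are at most $n+A$ cells.

For the second part, let $\sigma'$ be the structure from Lemma 10. For generic $\theta'$, its causal classes are the cells of $\sigma$. Let $\mathcal N$ consist of the nongeneric $\theta'$ and those on which the rule fails. By Lemma 11, almost every $\theta$ has the same $P(T,I)$ as some $\theta'\notin\mathcal N$. The rule gives the same output on both. That output refines the causal partition of $\theta'$, which is $\Pi_*$. ∎

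**Proof of Theorem 5.** Take $R=[A]$, and let $L$ be a cell with no starred position. It lies in some row $a_0$. It is not the whole row, because that row contains $(a_0,*)$. Split $L$ off as a new type $a_1$, obtaining $\sigma'$.

Let $\mathcal N$ consist of the nongeneric $\theta'$ and those on which the learner errs with probability above $\delta$. This set is null, even if the split leaves $a_0$ without images. By Lemmas 9–11, almost every $\theta$ has a partner $\theta'\notin\mathcal N$ with the same $p$, the same $O$ and the same $c_1,\dots,c_A$.

The two models give the same experimental result on every image outside $L$. On $L$, the first gives $c_{a_0}$ and the second gives $c_{a_1}$. These values differ because $\theta'$ is generic.

Run the learner on both models with the same random choices. If it never experiments in $L$, the two runs coincide, and at least one of the outputs is wrong. This event has probability at most $2\delta$. Summing over the disjoint cells proves the first part.

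For the second part, choose one image in each cell of $\sigma$ that contains an observational class. Exactly $A$ cells contain a starred position, so we choose at most $m(\sigma)+A$ images.

On any input, the learner experiments on these images. It then computes the cells from $p$, the observational probabilities and the distinct results. If every observational class shares a cell with a tested class, it copies the results within cells. Otherwise it tests all the remaining classes.

Cells lie within rows for every structure and every $R$, so this learner is correct. On a generic model with structure $\sigma$, the initial experiments meet every row. The computed cells are then those used to choose the images, and no further experiment is made. ∎

## 7 APPENDIX: PROOF OF THE EXPERIMENT COUNT THEOREM

**Upper bounds.** Let $\theta$ be generic. We show by induction that the entries of $X$ are algebraically independent over $\mathbb F$ and that every assigned value is correct.

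In Step 1, appending $o_e$ preserves independence by the test just performed. Suppose that $e=(a,b)$ and that the result $c_a$ is new. The earlier entries lie in the field generated by the parameters other than $\alpha_a$. Over this field,

$$o_e=\langle\alpha_a,q_b\rangle\qquad\text{and}\qquad c_a=\langle\alpha_a,\gamma\rangle$$

are linearly independent linear forms in the indeterminates $\alpha_a$. This is because $q_b$ and $\gamma$ are distinct probability vectors. Appending both numbers therefore preserves independence.

In Step 2, independence of $X$ implies that $f$ involves its last variable. Minimality of the degree implies that $\partial f/\partial o_e\ne0$ at the data. Consider the derivation

$$\partial_a=\sum_h\frac{\partial}{\partial\alpha_{ah}}$$

of the field $\mathbb Q(\theta)$. It vanishes on $\mathbb F$. Since each $q_b$ and $\gamma$ sum to one, it sends the observational and causal probabilities of type $a$ to 1, and those of all other types to 0.

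Let $a(e)$ be the response type of $e$. If this type had not yet been tested, applying $\partial_{a(e)}$ to $f(X,o_e)=0$ would give $\partial f/\partial o_e=0$, a contradiction. So it has been tested. For any tested type $a$, applying $\partial_a$ gives

$$\mathbf 1[a=a(e)]\,\frac{\partial f}{\partial o_e}+\frac{\partial f}{\partial c_a}+\sum_{e'\in Q:\ a(e')=a}\frac{\partial f}{\partial o_{e'}}=0.$$

Hence (2) holds exactly for $c=c_{a(e)}$. This completes the induction.

At termination, every response type has been tested, and $X$ is a transcendence basis of the field generated by the observational and causal probabilities. Therefore

$$|Q|+A=\operatorname{trdeg}_{\mathbb F}\ \mathbb F\big((o_e)_{e\in E},(c_a)_{a\in[A]}\big).\tag{9}$$

Lemma 12 gives $|Q|\le n$.

For the non-adaptive bound, experiment once in each class of $\Pi_*$ and apply Theorem 4(1).

**Adaptive lower bound.** Since $A,B,K\ge2$, we have $r\ge1$. Choose $E$ as follows:

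- Row $1$ has columns $2,\dots,B$.
- Each row $a$ with $2\le a\le r$ has columns $1,\dots,B-1$.
- Each row $a>r$ has columns $1,\dots,r$.

Every row and every column occurs, and $|E|=r(B-1)+(A-r)r=n$. Assign the images to these pairs surjectively.

We claim that the $o_e$ and $c_a$ are algebraically independent over $\mathbb F$. It suffices to fix a positive $p$ and realize all target values in a dense open set by parameters in $\mathcal Z$.

The targets prescribe $D_{ab}=o_{ab}-c_a$ on $E$. Complete each of the first $r$ rows of $D$ using $\sum_bw_bD_{ab}=0$. Set

$$s_a=c_a,\qquad x_b=(D_{1b},\dots,D_{rb},0,\dots,0),$$

and let $u_a$ be the $a$-th standard basis vector for $a\le r$. Then $x_*=0$, so all the $c_a$ and the first $r$ rows take their target values.

Because every $w_b$ is nonzero, the first $B-1$ entries of each completed row are an invertible linear function of its prescribed entries. For a dense open set of targets, $x_1,\dots,x_r$ are therefore linearly independent. For each $a>r$, we can then solve $\langle u_a,x_b\rangle=D_{ab}$ for $b\le r$. This proves the claim.

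With $R=[A]$, every single position is thus shiftable. Hence $m(\sigma)=n$, and Theorem 5(1) gives the bound.

**Non-adaptive lower bound.** Give the first $r$ rows all $B$ columns. Give each other row the columns $1,\dots,r+1$. Then

$$|E|=rB+(A-r)(r+1)=n+A.$$

The $o_e$ are algebraically independent over $\mathbb F$. To realize target values, take $x_b=(o_{1b},\dots,o_{rb},0,\dots,0)$. For $a\le r$, take $s_a=0$ and let $u_a$ be the $a$-th standard basis vector. For a dense open set of targets, $x_1,\dots,x_{r+1}$ are affinely independent, so affine interpolation gives the other rows.

Fix $e\in E$. With $R=\emptyset$, the set $\{e\}$ is shiftable. Its row has at least two classes, so Lemma 9 splits it off without changing $V$. Call the resulting structure $\sigma_e$ and the new type $a_1$.

Now consider $\sigma_e$ with all its types starred. Only $o_e$ and $c_{a_1}$ involve $\alpha_{a_1}$, and they are linearly independent linear forms in it. Thus $o_e$ is transcendental over the field generated by $p$ and the other entries of the list. It follows that $\{e\}$ is a cell with no starred position.

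By Theorem 5(1), the learner experiments in $e$ with probability at least $1-2\delta$ for almost all parameters of $\sigma_e$. For a non-adaptive learner, this probability depends only on $p$ and $O$. Lemma 11, with $R=\emptyset$, transfers the bound to almost all parameters of $\sigma$. Summing over $e$ completes the proof of Theorem 6. ∎

**Proof of Corollary 7.** If the numbers are independent, every position is its own cell. Then $m(\sigma)=|E|$, and Theorem 5(1) applies. If they are dependent, (9) shows that Algorithm 1 makes fewer than $|E|$ experiments. ∎

## 8 APPENDIX: PROOF OF THE FINITE PRECISION PROPOSITION

For fixed positive $p$, the pairs $(c,D)$ attained in $\mathcal Z$ are exactly those with $c$ arbitrary, $\operatorname{rank}D\le r$ and $Dw=0$. One inclusion was shown in Lemma 12. For the other, factor $D$ with a left factor of full column rank. The right factor then annihilates $w$. Pad the factors with zeros, use them as $u$ and $x$, and take $s=c$.

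The ideal of rational polynomial identities among $p$, $O$ and $C$ therefore depends only on the two type maps and on $r$. On a fixed image space, there are finitely many possibilities.

At any stage, the known numbers are $p$, $O$ and the values of $C$ on a known set of images. Their ideal of identities belongs to a finite list of candidates, obtained by eliminating the unknown values. Choose finitely many generators for each candidate.

Any candidate whose generators vanish at the data is contained in the true ideal. The true ideal is itself a candidate, so it is the largest one that passes these tests. It determines all equalities, shiftable sets and algebraic dependencies, as well as the outcome of (2). Thus finitely many polynomial tests determine $\Pi_*$ and each step of Algorithm 1.

Now fix a generic $\theta$. If a tested polynomial vanishes at the true data, its value at the perturbed data is $O(\varepsilon)$. Otherwise its value stays bounded away from zero as $\varepsilon\to0$. There are finitely many tests, so the threshold $\sqrt\varepsilon$ decides all of them correctly once $\varepsilon$ is small enough. ∎
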